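# Real-Time Simulation of Bounded ReLU Recurrent Networks on Finite Alphabets via Two Householder Reflectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A step of a recurrent neural network (RNN) is cheap when its transition matrix is stored as a singular value decomposition (SVD) whose orthogonal factors are short products of Householder reflectors. The known guarantee of full expressive power uses $2n$ reflectors for $n$ neurons, and the effect of using fewer was left open. We show that for inputs from a finite alphabet, in exact arithmetic and with no limit on width, exactly two reflectors are needed. Every ReLU RNN with bounded states that classifies all sequences with a fixed positive margin is matched at every step, without delay, by a ReLU RNN with one reflector on each side of the SVD. The simulated network may have arbitrary real weights. With one reflector in total, no bounded network counts modulo three with a margin. Our simulator is very wide, and its singular values are not close to 1. When they must lie in $[1-r,1+r]$, for any $r>0$, twenty reflectors per side suffice for every bounded margin classifier that amplifies state perturbations by a bounded factor. The main tool is an exact superposition theorem for piecewise linear functions.

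## 1 Introduction

The transition matrix of an RNN determines both the cost of a step and the growth of gradients. Zhang, Lei and Dhillon [17] addressed the two together by writing it as $W=U\Sigma V^\top$, where $U$ and $V$ are products of $m_1$ and $m_2$ Householder reflectors. A multiplication by $W$ then costs $O((m_1+m_2)n)$ operations. They proved that $m_1=m_2=n$ gives all matrices, used far fewer reflectors in their experiments, and closed by asking what effect the number of reflectors has.

There is good reason to expect a large effect, even at unlimited width. With $m$ reflectors, $W$ is diagonal plus a matrix of rank at most $m$, so the neurons exchange only $m$ numbers per step. A simulator cannot send the $n$ numbers of a dense step one after another, since a new input arrives at every step. Nor can it round them, since the dense network may amplify errors exponentially.

In this paper we show that this obstacle can be removed. All results on networks concern finite alphabets, bounded states, exact arithmetic and sequences of unbounded length. Our contributions are as follows:

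- We prove that two reflectors simulate every ReLU RNN, and more generally every piecewise linear recurrent system. Labels assigned with a margin are reproduced at every step. The exact state is recovered at regular intervals, with a fixed lag. The same holds for transition matrices that are diagonal plus rank one.

- We show that two is optimal: with a single reflector, no choice of width or singular values counts modulo three with a margin.

- We prove that every homogeneous piecewise linear function of $d$ variables is an exact superposition of $d^{O(d)}$ sums of ReLUs in two variables, however many linear pieces it has. This lets the simulator perform many steps for the price of a fixed number.

- Under the spectral constraint of [17], we show that twenty reflectors per side match every margin classifier whose state perturbations grow by at most a constant factor.

These are statements about expressive power. We do not claim that the simulators are narrow or numerically practical.

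Section 2 reviews earlier work, and Section 3 states the main theorems. Section 4 gives the superposition theorem, and Section 5 describes the simulator. Section 6 adds the spectral constraint, and Section 7 concludes. All proofs are in Appendix A.

## 2 Related Work

Unitary transition matrices were proposed in [2], and products of Householder reflectors in [12]. The expressivity results of [12, 17] represent a given matrix, and so need a number of reflectors proportional to its size. Emami et al. [5] compare input-output maps instead. They show that a contractive ReLU RNN is equivalent to an orthogonal one of twice the width, with no restriction on the number of reflectors. We borrow their use of neurons that are permanently off.

Other results on low-rank interaction let rank or depth grow with the target. Low-rank RNNs approximate dynamical systems whose dimension equals their rank [3]. Feedforward networks with diagonal plus low-rank weights are universal approximators [4]. Gated DeltaProduct [15] recognizes every regular language with few generalized Householder factors, but these depend on the input token, and the number of layers depends on the language. Our simulator has one layer and one fixed matrix, and its targets need not have finitely many states. They include the stack machines of Siegelmann and Sontag [14].

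Our proofs adapt several classical ideas. Processing input in blocks comes from the linear speed-up theorem for Turing machines [6]. The superposition theorem combines Kolmogorov's shifted grids [8], the dimension reduction in Meyer auf der Heide's point location algorithm [11], and the median device of [9]. Steering a linear system with a time-varying scalar gain goes back to work such as [1], and we use the Lie algebra argument of [7]. The lower bound applies the energy function of symmetric networks [10], whose limits as language acceptors were studied in [16]. To our knowledge, this literature leaves the following question unanswered: *can a fixed number of reflectors keep pace with every recurrent network?*

## 3 SVD Parameterization with Few Reflectors

Let $\mathcal A$ be a finite alphabet, whose letters are encoded as one-hot vectors. An RNN computes

$$h_t=(Wh_{t-1}+Mx_t+b)_+,\qquad \hat y_t=Yh_t,$$

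where $(\cdot)_+$ is the ReLU and the initial state $h_0$ is a parameter. For a unit vector $u$, write $\mathcal H(u)=I-2uu^\top$. The network is an **$(m_1,m_2)$-RNN** if $W=U\Sigma V^\top$, where $\Sigma$ is diagonal and nonnegative, and $U,V$ are products of at most $m_1,m_2$ such reflectors.

A function is *piecewise linear* (PL) if it is built from affine functions by finitely many linear combinations, maxima and minima. It is *homogeneous* if it is built in this way from linear functions. Multiplying all constant terms by a new variable turns any PL function into a homogeneous one, its *homogenization*.

**Definition 1.** A *system* consists of $z_0\in\mathbb R^n$ and maps $F_a:\mathbb R^n\to\mathbb R^n$ for $a\in\mathcal A$, and evolves by $z_t=F_{x_t}(z_{t-1})$. It is *PL* if all $F_a$ are PL, and *bounded* if its set of reachable states is bounded. A *labeling* maps nonempty words to a finite set. It is *robust* for the system if, for some $\gamma>0$, any two words whose states are within distance $\gamma$ have the same label.

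We write $F_w$ for the map induced by a word $w$. If the largest output of an RNN always exceeds the others by a fixed margin, its labeling is robust. PL systems include stacked ReLU and leaky ReLU RNNs, as well as linear recurrences with token-dependent matrices. An RNN *outputs* a labeling if $\hat y_t$ is the one-hot label of $x_1\cdots x_t$ for every input and every $t\ge1$.

**Theorem 1.** *For every $n$ there is an integer $K$ with the following property. For every bounded PL system on $\mathbb R^n$ over a finite alphabet, and every labeling robust for it, there is a bounded $(1,1)$-RNN that outputs the labeling. This RNN also has a linear readout $Y'$ such that, on every input,*

$$Y'h_{jK}=z_{(j-1)K}\qquad(j\ge1).$$

*The same conclusions hold for an RNN whose transition matrix is diagonal plus rank one.*

The constant labeling is always robust, so recovering the state needs no margin assumption. The number of reflectors cannot be reduced.

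**Theorem 2.** *Consider a bounded $(m_1,m_2)$-RNN with $m_1+m_2\le1$, and a labeling robust for it. For every word $w$ and letter $a$, the words $wa^t$ and $wa^{t+2}$ have the same label for all large $t$.*

Length modulo three violates this conclusion, although three neurons permuted cyclically compute it.

## 4 Superpositions of Two-Variable Gates

A *gate* is a finite sum

$$g(y,y')=\sum_i c_i(\alpha_i y+\alpha_i'y')_+,$$

with any number of terms. A *circuit* is a sequence of gates, each applied to two linear combinations of the inputs and of earlier gate values. Its output is another such linear combination.

**Theorem 3.** *There is a bound $C(d)=(d+1)^{O(d)}$ such that every homogeneous PL function on $\mathbb R^d$ is computed exactly by a circuit with at most $C(d)$ gates.*

The number of pieces of $F_w$ may grow exponentially with $|w|$. By Theorem 3, the number of gates needed for $F_w$ does not grow at all. The additional complexity goes into the terms of each gate, and these can be evaluated by separate neurons at the same time.

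## 5 The Two-Reflector Simulator

### 5.1 A broadcast machine

We program a machine whose units communicate through one scalar $s_t$:

$$
\begin{aligned}
s_t&=\beta^\top\mu_t-\textstyle\sum_i w_ik_{t,i}+o_t, &
\mu_{t+1}&=A_\eta\mu_t+s_t\mathbf 1,\\
k_{t+1,i}&=(\tau_ik_{t,i}+s_t-\theta_i)_+, &
o_{t+1}&=G_{x_{t+1}}(\hat s_t),
\end{aligned}
\tag{1}
$$

where $\hat s_t=s_t-\eta\rho^\top\mu_t$. The vector $\mu_t\in\mathbb R^\nu$ is a linear *memory*, the $k_{t,i}$ are *gate units*, and the $G_a$ are univariate PL *lookup functions*. The small parameter $\eta$ accounts for an interaction that the reflectors introduce.

**Lemma 1.** *Fix $\sigma_1,\dots,\sigma_\nu\in(0,1)$ and nonzero $\beta_1,\dots,\beta_\nu$. These determine a vector $\rho$ and matrices $A_\eta$, affine in $\eta$ with $A_0=\operatorname{diag}(\sigma_i)$, with the following property. For every alphabet and every $B$ there is $\eta_0>0$ such that a bounded $(1,1)$-RNN runs the machine (1) whenever:*

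- *$0<\eta<\eta_0$, and the states of the machine are bounded;*
- *$0<\tau_i<1$, $w_i>0$ and $\sum_iw_i/\tau_i\le1/2$;*
- *each $G_a$ has at most $B$ pieces, with slopes bounded by $B$ in absolute value.*

*Here $\mu_t$ and $s_t$ are affine functions of $h_t$. Any further PL lookups $G'_{x_t}(\hat s_{t-1})$ can be made linear functions of $h_t$.*

### 5.2 Linear operations

We split the memory and the broadcast into a discrete part and a small analog part $X=(\tilde\mu,y)\in\mathbb R^N$, where $N=\nu+1$. The discrete part selects a linear piece of the lookup function. If that piece has slope $g$ and the gate units are off, the analog part evolves by the linear map $T_\eta(g)$ given by

$$\tilde\mu'=A_\eta\tilde\mu+y\mathbf 1,\qquad y'=\beta^\top\tilde\mu'+g\,(y-\eta\rho^\top\tilde\mu). \tag{2}$$

**Lemma 2.** *For every odd $N\ge5$ there are distinct $\sigma_i>0$ with $\sum_i\sigma_i\le1/100$, nonzero $\beta_i$, and an integer $L\ge N$ such that the following holds for all sufficiently small $\eta\ge0$. Every real $N\times N$ matrix $R$ can be written as*

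$$R=T_\eta(g_L)\cdots T_\eta(g_1),\qquad |g_i|\le C_N(1+\|R\|).$$

*The constant $C_N$ and the threshold on $\eta$ depend only on $N$.*

### 5.3 Keeping pace with the input

A gate unit that wakes up for two steps can compute $(\tau_iy_t+y_{t+1})_+$. Units with different self-weights $\tau_i$ therefore evaluate many terms of a gate together. By Theorem 3 and Lemma 2, any $F_w$ can then be evaluated in a number of steps $K$ that depends only on $n$.

We use this $K$ as the block length. While it reads one block, the simulator applies the previous block to the stored state. It also computes the labels of all short continuations. These form a finite table, from which it answers without delay.

## 6 Extending the Result to Spectral Constraints

The simulator of Theorem 1 has one large singular value and many small ones. The Spectral-RNN of [17] confines all of them to $[1-r,1+r]$. For finite automata, a constant number of reflectors suffices under this constraint too.

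**Theorem 4.** *For every $0<r<1$ and every labeling computed by a finite automaton, some bounded $(20,20)$-RNN with all singular values in $[1-r,1+r]$ outputs the labeling.*

Call a system *non-exploding* if there is a $\Lambda$ such that $\|F_w(z)-F_w(z')\|\le\Lambda\|z-z'\|$ for all words $w$ and all reachable $z,z'$. The following consequence uses a compactness argument of Rabin [13]. It does not require the system to be PL.

**Corollary 1.** *For every $0<r<1$, every robust labeling of a bounded non-exploding system over a finite alphabet is output by a bounded $(20,20)$-RNN with all singular values in $[1-r,1+r]$.*

## 7 Conclusions

For bounded margin classifiers over finite alphabets, with free width and singular values, expressive power stops increasing at exactly two reflectors. Additional reflectors can only save resources such as width and precision. Our simulator has width at least exponential in $K$, and the best trade-off between width and reflectors remains open. We also do not know whether Theorem 1 extends to real-valued inputs, or whether two reflectors suffice in Theorem 4.

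## References

[1] D. Aeyels and J. L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica*, 28, 1992.

[2] M. Arjovsky, A. Shah, and Y. Bengio. Unitary evolution recurrent neural networks. In *ICML*, 2016.

[3] M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe, and S. Ostojic. Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Computation*, 33, 2021.

[4] Y. Chen, A. Li, J. Kim, and J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.

[5] M. Emami, M. Sahraee-Ardakan, S. Rangan, and A. K. Fletcher. Input-output equivalence of unitary and contractive RNNs. In *NeurIPS*, 2019.

[6] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the AMS*, 117, 1965.

[7] V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. *Journal of Differential Equations*, 12, 1972.

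[8] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

[9] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 2021.

[10] C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 40, 1989.

[11] F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *Journal of the ACM*, 31, 1984.

[12] Z. Mhammedi, A. Hellicar, A. Rahman, and J. Bailey. Efficient orthogonal parametrisation of recurrent neural networks using Householder reflections. In *ICML*, 2017.

[13] M. O. Rabin. Probabilistic automata. *Information and Control*, 6, 1963.

[14] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.

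[15] J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, and R. Grazzi. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. In *NeurIPS*, 2025.

[16] J. Šíma and J. Wiedermann. Theory of neuromata. *Journal of the ACM*, 45, 1998.

[17] J. Zhang, Q. Lei, and I. S. Dhillon. Stabilizing gradients for deep neural networks via efficient SVD parameterization. In *ICML*, 2018.

# Appendix A Proofs

## A.1 Proof of Theorem 2

Write $W=D_1SD_2$, with $S$ symmetric and $D_1,D_2$ nonnegative diagonal matrices. Under the constant input $a$, the recursion is $h_{t+1}=(Wh_t+c)_+$.

A neuron with $(D_1)_{ii}=0$ is constant after one step. A neuron with $(D_2)_{ii}=0$ influences no neuron. Rescale each remaining neuron by $\sqrt{(D_2)_{ii}/(D_1)_{ii}}$. After the first step, the rescaled neurons obey $\zeta_{t+1}=(S'\zeta_t+c')_+$ with $S'$ symmetric. Put

$$E(\zeta,\zeta')=\tfrac12\|\zeta\|^2+\tfrac12\|\zeta'\|^2-\zeta^\top S'\zeta'-c'^\top(\zeta+\zeta').$$

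This function is symmetric in its arguments. The point $\zeta_{t+1}$ minimizes the 1-strongly convex function $E(\zeta_t,\cdot)$ over the nonnegative orthant. Hence

$$E(\zeta_t,\zeta_{t+1})\le E(\zeta_{t-1},\zeta_t)-\tfrac12\|\zeta_{t+1}-\zeta_{t-1}\|^2.$$

Since the states are bounded, $\zeta_{t+2}-\zeta_t\to0$. For large $t$, the state $h_{t+1}$ is a fixed Lipschitz function of $\zeta_t$, so $h_{t+2}-h_t\to0$. Robustness gives the claim. □

## A.2 Proof of Theorem 3

A maximum of two numbers costs one gate. A univariate PL function $G(t)=c_0+c_1t+\sum_{i\ge2}c_i(t-\theta_i)_+$ gives the gate

$$c_0\lambda+c_1y+\sum_{i\ge2}c_i(y-\theta_i\lambda)_+,$$

which equals $\lambda G(y/\lambda)$ for $\lambda>0$ and vanishes at the origin.

Given constants $a_1,\dots,a_J$, choose $G$ with $G(3j+t)=a_jt$ for $|t|\le1$. Applied to $(\lambda,3j\lambda+y)$, this single gate performs the *table multiplication*

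$$(\lambda,j\lambda,y)\mapsto a_jy\qquad(|y|\le\lambda,\ j\in\{1,\dots,J\}).$$

We prove the following by induction on $d$.

**Claim.** *There is a $C_d$ such that, for any homogeneous PL functions $f_1,\dots,f_J$ on $\mathbb R^d$, some circuit with at most $C_d$ gates maps $(x,\kappa,j\kappa)$ to $f_j(x)$ whenever $\kappa\ge\|x\|_\infty$ and $j\in\{1,\dots,J\}$.*

For $d=0$ the output is zero. Let $d\ge1$.

*Local reduction of dimension.* Let $f$ be homogeneous PL and let $\|p\|_\infty=1$. The one-sided directional derivative $D_pf$ is homogeneous PL, and $f(p+v)=f(p)+D_pf(v)$ for small $v$. Both facts follow by induction on the expression for $f$. Homogeneity gives

$$D_pf(v+tp)=D_pf(v)+tf(p)\qquad(t\in\mathbb R).$$

Choose $i$ with $p_i=\pm1$ and take $t=p_ix_i$. For $x$ near $p$ we obtain $f(x)=tf(p)+D_pf(x-tp)$. The vector $x-tp$ has $i$-th coordinate zero and sup norm at most $2\|x\|_\infty$. Thus, near $p$,

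$$f(x)=\ell(x)+f'(\Pi x), \tag{3}$$

where $\ell$ is linear, $\Pi:\mathbb R^d\to\mathbb R^{d-1}$ is linear with $\|\Pi x\|_\infty\le\|x\|_\infty$, and $f'$ is homogeneous PL. The identity extends to positive multiples of these $x$.

By the Lebesgue number lemma, there is an $\epsilon>0$ such that each $f_j$ has a representation (3) on the intersection of the unit sphere of $\|\cdot\|_\infty$ with any cube of side $\epsilon$.

*The circuit.* Compute $\lambda=\|x\|_\infty$ with $2d$ gates, and $j\lambda$ with one table multiplication. The rest of the circuit uses only $x,\lambda,j\lambda$, so it correctly outputs zero when $x=0$. Assume $\lambda>0$.

For $s=0,\dots,2d$, consider the grid $\epsilon(\mathbb Z+s/(2d+1))$. Call $s$ *good* if no $x_i/\lambda$ lies within $\epsilon/(6d+3)$ of this grid. Each coordinate spoils at most one $s$, so at least $d+1$ values of $s$ are good.

For each $s$, perform the following steps, whose stated results hold when $s$ is good.

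1. Use $d$ gates, derived from PL staircases, to compute $\lambda$ times the index of the grid interval containing each $x_i/\lambda$.
2. Take a linear combination to get $j'\lambda$, where the positive integer $j'$ encodes both $j$ and the grid cube.
3. Use $d^2$ table multiplications to compute $\ell_{j'}(x)$ and $\Pi_{j'}x$ from (3).
4. Apply the induction hypothesis to $(\Pi_{j'}x,\lambda,j'\lambda)$ and the family $f'_{j'}$, and add $\ell_{j'}(x)$.

A majority of the $2d+1$ results equal $f_j(x)$. Their median is therefore $f_j(x)$, whatever the other results are. A sorting network finds it with at most $(2d+1)^2$ gates. So we may take

$$C_d=(2d+1)(C_{d-1}+d^2+d)+(2d+1)^2+2d+1.$$

This proves the claim. For the theorem, take $J=1$ and compute $\kappa=\|x\|_\infty$ first. □

## A.3 Proof of Lemma 1

For unit vectors $u,v$ and $\kappa=u^\top\Sigma v$,

$$\mathcal H(u)\Sigma\mathcal H(v)=\Sigma-2uu^\top\Sigma-2\Sigma vv^\top+4\kappa uv^\top.$$

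Reserve neuron 0, and keep it at zero with a large negative bias. Let $\kappa=(8\eta)^{-1/2}$, and put $u_i=a_i/(4\kappa)$ for $i\ne0$. Suppose that

$$\kappa\ge1,\qquad \sum_{i\ne0}v_i^2<1,\qquad \sum_{i\ne0}a_i^2<2/\eta,\qquad 0\le\Sigma_{ii}\le1\quad(i\ne0). \tag{4}$$

Then positive $u_0,v_0$ complete $u,v$ to unit vectors, and a positive $\Sigma_{00}$ gives $u^\top\Sigma v=\kappa$. For $i\ne0$,

$$(Wh)_i=\Sigma_{ii}h_i-2\Sigma_{ii}v_i\,v^\top h+a_i\Big(v^\top h-\eta\sum_{j\ne0}\Sigma_{jj}a_jh_j\Big). \tag{5}$$

We arrange that $v^\top h$ equals $s$ up to a constant. All such constants are cancelled by the biases.

*Memory.* Put $\bar v=1/(2\sqrt\nu)$, and take

$$\Sigma_{ii}=\sigma_i,\qquad v_i=\bar v,\qquad a_i=\beta_i/\bar v+2\sigma_i\bar v,\qquad h_i=c+\beta_i\mu_i/\bar v,$$

where $c$ is large enough to keep these neurons positive. They will be the only neurons with $\Sigma_{jj}a_j\ne0$. So (5) gives the memory equation, with

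$$\rho_j=\sigma_ja_j\beta_j/\bar v,\qquad (A_\eta)_{ij}=\sigma_i1_{i=j}-\eta\,\bar v a_i\rho_j/\beta_i.$$

*Gate units.* Take $\Sigma_{ii}=\tau_i$, $a_i=0$, $v_i=-\sqrt{w_i/(2\tau_i)}$ and $h_i=2\tau_i|v_i|k_i$. Then (5) gives the equation for $k_i$, and $v_ih_i=-w_ik_i$.

*Lookups.* Choose widely spaced offsets $\Omega_a$. On the bounded range of $\hat s$, we can then write

$$G_a(\hat s)=c_0+\sum_ic_i(\hat s+\Omega_a-\vartheta_i)_+$$

for all letters at once. The number of terms and the $|c_i|$, $i\ne0$, are bounded in terms of $B$ and $|\mathcal A|$. Take

$$\Sigma_{ii}=0,\qquad a_i=\bar a:=1+2\Big(\sum_{i\ne0}c_i^2\Big)^{1/2},\qquad v_i=c_i/\bar a,\qquad h_i=\bar a(\hat s+\Omega_a-\vartheta_i)_+.$$

The input matrix supplies the offsets. Further lookups use neurons with $\Sigma_{ii}=v_i=0$ and arbitrarily small $a_i>0$. One more neuron, with $\Sigma_{ii}=a_i=0$ and small $v_i\ne0$, sets $o_0$ through its initial value and is off afterwards.

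Each of the three main groups contributes at most $1/4$ to $\sum v_i^2$. The sum $\sum a_i^2$ is bounded independently of $\eta$. Hence (4) holds for small $\eta$. □

## A.4 Proof of Lemma 2

Choose any distinct $\sigma_i>0$ with sum at most $1/100$, and put

$$P(\lambda)=\prod_{i=1}^\nu(1-\sigma_i\lambda)=\sum_{j=0}^\nu p_j\lambda^j,\qquad P_i(\lambda)=\frac{P(\lambda)}{1-\sigma_i\lambda}=\sum_{j=0}^{\nu-1}p_{i,j}\lambda^j.$$

Then $p_0=1$ and $0<|p_{j+1}|\le|p_j|/100$ for $j<\nu$. The $P_i$ form a basis of the polynomials of degree less than $\nu$. So we can introduce coordinates $\xi_0,\dots,\xi_\nu$ on $\mathbb R^N$ by

$$y=\sum_{j=0}^\nu p_j\xi_j,\qquad \tilde\mu_i=\sum_{j=1}^\nu p_{i,j-1}\xi_j. \tag{6}$$

We use these coordinates for all $\eta$, and write $e_0,\dots,e_\nu$ for their basis vectors. Adding a number to $y$, with $\tilde\mu$ fixed, adds the same number to $\xi_0$.

*A cyclic shift.* At $\eta=0$, the memory equation says $\xi'_j=\xi_{j-1}$ for $j\ge1$. Put $g_*=1/p_\nu$, and define $\beta$ by

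$$\sum_i\beta_iP_i(\lambda)=\frac{P(\lambda)-1}{\lambda}-\frac{P(\lambda)}{p_\nu}+\lambda^\nu.$$

The right side has degree less than $\nu$. At $\lambda=1/\sigma_i$ it equals $\sigma_i^{-\nu}-\sigma_i\ne0$, so $\beta_i\ne0$. Substituting in (2) gives

$$T_0(g_*+g)=Z(I+g\,e_\nu p^\top), \tag{7}$$

where $Ze_j=e_{j+1}$ with indices modulo $N$. Note that $Z^N=I$ and $\det Z=1$.

*A neighborhood of the identity.* Take $N$ steps, all but one with slope $g_*$. By (7), this realizes $I+gE_j$ for any $j$ and $g$, where $E_j=e_j\pi_j^\top$ and the $\pi_j$ are the cyclic shifts of $p$. The numbers $\pi_{ij}=\pi_i^\top e_j$ are nonzero, and $\pi_{ii}=p_\nu$. The vectors $\pi_j$ form a basis, since $p_0>\sum_{j\ge1}|p_j|$.

As $E_j^2=p_\nu E_j$, every element of the group $\mathcal G$ generated by the matrices $\exp(tE_j)$ is a product of steps. For $i\ne j$,

$$
\begin{aligned}
[E_i,E_j]&=\pi_{ij}e_i\pi_j^\top-\pi_{ji}e_j\pi_i^\top,\\
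[E_i,[E_i,E_j]]&=p_\nu(\pi_{ij}e_i\pi_j^\top+\pi_{ji}e_j\pi_i^\top)-2\pi_{ij}\pi_{ji}E_i.
\end{aligned}
$$

The span of all $QE_jQ^{-1}$, $Q\in\mathcal G$, is invariant under conjugation by $\mathcal G$, and hence under commutators with each $E_i$. It therefore contains every $e_i\pi_j^\top$, and so every matrix. Choose a basis $Q_lE_{j_l}Q_l^{-1}$, $1\le l\le N^2$. The map

$$(t_l)\mapsto\prod_lQ_l\exp(t_lE_{j_l})Q_l^{-1}$$

is a product of a fixed number of steps. It sends 0 to $I$ and has invertible derivative there. Replace each $T_0$ by $T_\eta$ and apply the implicit function theorem. For all small $\eta$, the resulting products cover a fixed neighborhood of $I$, with bounded slopes.

The group of matrices with positive determinant is connected, so each compact subset of it lies in a power of this neighborhood. Every matrix in such a subset is thus a product of a fixed number of steps with bounded slopes, uniformly in $\eta$.

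*All matrices.* We have $T_\eta(g_*)^{-1}T_\eta(g_*+g)=I+g\varphi_\eta\psi_\eta^\top$, where $\varphi_\eta\to e_\nu$ and $\psi_\eta\to p$ as $\eta\to0$. In particular $\psi_\eta^\top\varphi_\eta\to p_\nu\ne0$. This matrix is therefore conjugate to the dilation of any chosen coordinate by $1+g\psi_\eta^\top\varphi_\eta$. The conjugating matrices, their inverses and $T_\eta(g_*)^{-1}$ can all be kept in a fixed compact set of matrices with positive determinant.

So we can dilate any coordinate by any real $t$ in a fixed number of steps, with slopes $O(1+|t|)$. Finally, the SVD writes $R$ as a product of two rotations and a diagonal matrix with real entries of size at most $\|R\|$. □

## A.5 Proof of Theorem 1

Put $J=2(n+1)C(n+1)$, and choose an odd $N\ge n+J+4$. Take $\sigma,\beta,L$ from Lemma 2, and set

$$K=J(L+2)+2L+1.$$

These numbers depend only on $n$.

**Programs.** The *table* of a reachable state lists the labels of all its nonempty continuations of length at most $2K$. The finitely many maps $F_w$ involved are Lipschitz. By robustness, there is an $\epsilon>0$ such that reachable states with different tables are at sup-norm distance at least $\epsilon$.

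Number the tables by positive integers. Cover the reachable states by finitely many sup-norm balls of radius $\epsilon/3$, with reachable centers $z^l$ whose tables have numbers $i_l$. The PL function

$$\iota(z)=\max_l\ i_l\min\{1,(2-3\|z-z^l\|_\infty/\epsilon)_+\}$$

gives the table number of every reachable $z$.

For each word $w$ of length 0 or $K$, apply Theorem 3 to the homogenizations of $\iota\circ F_w$ and of the $n$ coordinates of $F_w$. In each gate, choose variables so that every nonzero linear form is a multiple of some $t_iy+y'$. Take $H>\max_i|t_i|$. In the new variables $40Hy$ and $y'-2Hy$, the coefficients become $\tau_i=(t_i+2H)/(40H)\in(0,1/10)$. Since $(-t)_+=t_+-t$, the gate is a linear function plus a difference of two sums of the form

$$\sum_ic_i(\tau_iy+y')_+,\qquad c_i>0,\quad 0<\tau_i<1/10. \tag{8}$$

We obtain a *program* for $w$. It starts with the list $(z,1)$ and makes $J$ calls, padded with empty sums if necessary. Each call appends a value (8), where $y,y'$ are linear functions of the current list. Both $F_w(z)$ and $\iota(F_w(z))$ are linear functions of the final list, which has at most $N-3$ entries.

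**Controller.** A controller state is a tuple $q=(\mathcal T,w,w',\mathcal T')$. Here $w$ is the previous block, $\mathcal T$ is the table of the state before that block, $w'$ is the part of the current block read so far, and $\mathcal T'$ is a table or a blank. The current label is $\mathcal T(ww')$. The *phase* is $|w'|$. A period of $K$ steps runs as follows.

1. Each of the $J$ calls takes $L$ preparatory steps and two further steps. The phases at which those two steps start are called *first* and *second* phases.
2. After $L$ more preparatory steps, one *reading step* receives a table number and sets $\mathcal T'$.
3. After $L$ final steps, the state becomes $(\mathcal T',w',\varnothing,\text{blank})$.

Initially $w$ and $w'$ are empty and $\mathcal T$ is the table of $z_0$. Put $q_t=q_0$ for $t<0$. The controller is finite, and each state determines all earlier states of its period.

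**Discrete signals.** Give each state a real code $c(q)$. Take it in $(4,4.1)$ for first phases, in $(1,1.1)$ for second phases, and in $(-2.1,-2)$ otherwise. Write

$$\det(I-\lambda A_\eta)=\sum_{j=0}^\nu p^\eta_j\lambda^j,\qquad \lambda\operatorname{adj}(I-\lambda A_\eta)\mathbf 1=\sum_{j=1}^\nu V_j\lambda^j,$$

and define

$$S_t=\sum_{j=0}^\nu p_j^\eta c(q_{t-j}),\qquad \bar\mu_t=\sum_{j=1}^\nu V_jc(q_{t-j}),\qquad \hat S_t=S_t-\eta\rho^\top\bar\mu_t.$$

The adjugate identity gives $\bar\mu_{t+1}=A_\eta\bar\mu_t+S_t\mathbf 1$. All three quantities depend only on the *window* $(q_t,\dots,q_{t-\nu})$. For small $\eta$, we have $|S_t-c(q_t)|<0.05$.

Since $L\ge N$, a state $q$ in a second phase determines the signal $S^{(2)}(q)$ at that time and the signal $S^{(1)}(q)$ one step earlier. For each such $q$, and each term $(c_i,\tau_i)$ of its call, create a gate unit *owned by $q$*, with

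$$\theta_i=\frac{\tau_iS^{(1)}(q)+S^{(2)}(q)}{1+\tau_i},\qquad w_i=\omega c_i.$$

Choose the common factor $\omega>0$ so that $\sum_iw_i/\tau_i\le1/2$ over all units.

We choose the codes so that two conditions hold at $\eta=0$.

(a) Different windows give different values of $\hat S_t$.

(b) For each unit $i$, with owner $q$, and each second-phase state $q'\ne q$,

$$\Delta_i(q'):=\tau_i\big(S^{(1)}(q')-S^{(1)}(q)\big)+S^{(2)}(q')-S^{(2)}(q)\ne0.$$

Both conditions ask that finitely many linear forms in the codes do not vanish. It suffices to check that no form is identically zero. For (a), consider the first lag $j$ at which two windows differ, and use $|p_j|>\sum_{l>j}|p_l|$. For (b), the coefficient of $c(q')$ is 1, since second phases are at least $L+2$ steps apart. Fix such codes. For small $\eta$, the differences in (a) and (b) keep their signs and stay bounded away from zero.

**Gate units.** Write $s_t=S_t+y_t$. Suppose that all $|y_t|$ are below $1/100$ and below half of every $|\Delta_i(q')|$ in (b). Start with $k_0=0$.

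All thresholds lie in $(0.9,1.5)$. Thus all units stay off until a first phase, say at time $t$. Then all of them turn on, with

$$k_{t+1,i}=S_t-\theta_i+y_t.$$

At the next step,

$$k_{t+2,i}=\big(\Delta_i(q_{t+1})+\tau_iy_t+y_{t+1}\big)_+, \tag{9}$$

where $\Delta_i(q_{t+1})=0$ exactly for the units owned by $q_{t+1}$. Every other unit is either zero or affine in $(y_t,y_{t+1})$, according to a sign determined by $q_{t+1}$. Since $k_{t+2,i}<1$ and $S_{t+2}<-1.9$, all units are off again at time $t+3$.

Let $\bar k_{t+1}$ denote the value of $k_{t+1}$ when all the $y$'s are zero. It is determined by $q_t$.

**Lookups.** Below we specify a slope $g(q)$ for each state. On a small interval around each $\hat S_t$, define

$$G_a(\hat s)=S_{t+1}-\beta^\top\bar\mu_{t+1}+\sum_iw_i\bar k_{t+1,i}+g(q_t)(\hat s-\hat S_t), \tag{10}$$

where $q_{t+1}$ is the successor of $q_t$ on the letter $a$. This is unambiguous by (a). For a reading step, use (10) only at the points $\hat s=\hat S_t+\delta i$, with the successor that receives table number $i$. Here $\delta>0$ is a small scale, chosen below. Interpolate linearly between the prescribed intervals and points, and extend by constants beyond them.

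With these lookups, the analog part $X_t=(\mu_t-\bar\mu_t,y_t)$ obeys

$$X_{t+1}=T_\eta(g(q_t))X_t-e_0\sum_iw_i(k_{t+1,i}-\bar k_{t+1,i}) \tag{11}$$

in the coordinates (6).

**Running a program.** We maintain the following invariant at the start of each period: $(\xi_1,\dots,\xi_{n+1})=\delta(z,1)$, where $z$ is the state before the previous block $w$, and the other coordinates are zero. We initialize the machine so that this holds with $z=z_0$.

During the period, $\delta$ times the current list will be a linear function of $X$ that is known to the controller. By Lemma 2, any $L$ preparatory steps can then replace $X$ by $\delta$ times any linear function of the list.

Consider a call whose first phase is at time $t$. Use slope $g_*+\sum_iw_i$ in the first phase and $g_*$ in the second. By (7) and (11),

$$X_{t+1}=R_\eta X_t,\qquad X_{t+2}=R'_\eta X_t+\phi e_0,$$

where $R_\eta\to Z$ and $R'_\eta\to Z^2$ as $\eta\to0$. Neither matrix depends on the controller state. By (9),

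$$\phi=-\omega\sum_{i\text{ owned by }q_{t+1}}c_i(\tau_iy_t+y_{t+1})_++\ell(y_t,y_{t+1}),$$

where $\ell$ is a linear form determined by $q_{t+1}$ and independent of $\eta$.

Prepare $X_t$ as follows. Put $\delta$ times the list in $\xi_1,\dots,\xi_{\nu-2}$, padded with zeros, and set $\xi_{\nu-1}=0$. Choose $\xi_0,\xi_\nu$ so that $(y_t,y_{t+1})$ is $\delta$ times the pair of arguments of the call. This is possible for small $\eta$, because at $\eta=0$ the relevant $2\times2$ system has determinant $1-p_1p_\nu\ne0$.

Since $Z^2e_{\nu-1}=e_0$, the map $(X_t,\phi)\mapsto X_{t+2}$ is invertible on $\{\xi_{\nu-1}=0\}\times\mathbb R$ for small $\eta$. Its inverse stays bounded as $\eta\to0$. Hence both the old list and the new value (8), each multiplied by $\delta$, are known linear functions of $X_{t+2}$. This completes the call.

For the reading step, load the list in the same coordinates and set $\xi_{\nu-1}=\xi_\nu=0$. Choose $\xi_0$ so that $\hat s_t-\hat S_t=\delta\,\iota(F_w(z))$. This is possible because the coefficient of $\xi_0$ in $\hat s_t-\hat S_t$ tends to 1. Use slope $g_*$. The controller receives the correct table, and the list survives because $T_\eta(g_*)$ is invertible. The final $L$ steps load $\delta(F_w(z),1)$ and erase everything else, which restores the invariant.

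**Choice of $\delta$ and $\eta$.** We have requested finitely many matrices from Lemma 2. They do not depend on $\delta$ and are bounded as $\eta\to0$, so the same is true of all slopes $g(q)$. The reachable states are bounded. Therefore the intended analog trajectory satisfies $\|X_t\|\le B'\delta$ on all inputs, with $B'$ independent of $\delta$ and of small $\eta$.

Fix $\delta$ small enough that the assumed bounds on $|y_t|$ hold, and that the intervals needed in (10) are disjoint with gaps bounded below. By induction on $t$, the machine follows the intended trajectory and is bounded.

With $\delta$ fixed, the number of pieces and the slopes of each $G_a$ are bounded independently of $\eta$. We may now choose $\eta>0$ small enough for Lemma 1, and obtain a bounded $(1,1)$-RNN.

**Readouts.** The pair $(\hat s_{t-1},x_t)$ determines the window at time $t$. So further lookups produce the one-hot label $\mathcal T(ww')$, as well as $\bar\mu_t$, $S_t$ and the constant 1. It follows that $X_t$ is a linear function of $h_t$. At time $jK$, its coordinates $\xi_1,\dots,\xi_n$ equal $\delta z_{(j-1)K}$. This gives $Y$ and $Y'$.

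Finally, the construction of the machine is also valid at $\eta=0$. There, every memory, gate and lookup neuron receives only its own value, the letter, a bias and the common scalar $s_t$. After shifting the memory to be positive, this is an RNN whose transition matrix is diagonal plus rank one. □

## A.6 Proof of Theorem 4

Let $Q$ be the state set of the automaton. Number its states, and the maps $Q\to Q$, by consecutive positive integers. Put $\sigma=1+r/2$, and let $K\ge4$ be a period to be chosen. Time $jK+i$, with $1\le i\le K$, has *phase* $i$.

*Clock.* Two neurons rotate by $2\pi/K$ about a point deep in the positive quadrant. They can supply any sinusoid of period $K$ to any neuron. Consider a neuron with self-weight 1 that receives a bounded signal and the drive $-\Gamma(1-\cos(2\pi(t-i)/K))$. For large $\Gamma$, it equals the ReLU of its signal at phase $i$ and is zero at all other phases.

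Every function on a finite subset of $\mathbb R$ is a sum $\sum_lc_l(\cdot-\theta_l)_+$. A group of such neurons can therefore compute, at a chosen phase, any function of finitely valued signals, by way of a linear combination that separates their joint values.

*Block channel.* Use one group for each phase. The group of phase $i$ computes $\epsilon^i$ times the number of the map induced by the first $i$ letters of the current block. The sum of the outputs of all groups is the *block channel*. The group of phase 1 reads only the letter. The group of phase $i>1$ also reads the block channel divided by $\epsilon^{i-1}$.

The weights within this part form a matrix $I+ab^\top$ with $\sum_l|a_lb_l|=O(\epsilon)$ for fixed $K$. After a positive rescaling of the neurons, $\|ab^\top\|=O(\epsilon)$.

*State storage.* One neuron with self-weight $\sigma$ stores the state at the start of the block. An *update group* of phase 1 reads this neuron and the block channel, and applies the completed block's map to the stored state. It sends the number $q$ of the new state to the storage neuron, which receives it at phase 2.

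Choose the drive of the storage neuron so that

$$h^*(t)=c+\Gamma'\big(1-\cos(2\pi(t-1)/K)\big)$$

solves its linear recursion in the absence of updates. Starting from zero at phase 1, its value at phase $i\ge2$ is

$$h^*(i)-c\sigma^{i-1}+\sigma^{i-2}q.$$

Choose $c$ with $c(\sigma^K-1)>\sigma^{K-1}|Q|$, and then choose $\Gamma'$ large. The value is positive for $2\le i\le K$, and the ReLU resets it to zero at the next phase 1. The constants $\Gamma$ of the other neurons are chosen after $\Gamma'$.

The update group reads the storage neuron with weight $\sigma^{-(K-2)}$. Its size and its outgoing weights depend only on $|Q|$. After rescaling, the weights between the two have norm $O(\sigma^{-K/2})$ in each direction.

*Outputs.* One more group for each phase computes the label. It reads the letter and the block channel. It also reads the stored state, from the update group at phase 2 and from the storage neuron at all other phases. Initialize the network as at phase $K$, with the initial state stored and the identity map in the block channel. It is bounded and outputs the labeling.

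*Singular values.* The matrix $W$ is block triangular in the order: clock, block channel, storage with update, outputs. Rescaling these four parts makes the off-diagonal blocks as small as we wish. Choose $K$ large and then $\epsilon$ small. Then $W$ is within $r/2$ in norm of a direct sum of a rotation, an identity matrix and the scalar $\sigma$. Its singular values therefore lie in $[1-r,1+r]$.

*Reflectors.* The rows of $W-I$ are spanned by five functionals: the two clock coordinates, the block channel, the output of the update group and the storage coordinate. So

$$\mathcal V=\operatorname{range}(W-I)+\operatorname{range}(W^\top-I)$$

has dimension $d\le10$. The matrix $W$ preserves $\mathcal V$ and fixes $\mathcal V^\perp$ pointwise.

Let $\mathcal E$ be the span of the first $d$ coordinate vectors, and put $\mathcal V'=\mathcal V+\mathcal E$. Let $U$ and $V$ send these coordinate vectors to the left and right singular vectors of $W|_{\mathcal V}$. Extend both by the same isometry from $\mathcal V'\cap\mathcal E^\perp$ to $\mathcal V'\cap\mathcal V^\perp$, and by the identity on $\mathcal V'^\perp$. This gives an SVD of $W$ in which $U-I$ and $V-I$ have rank at most 20.

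If $Ux\ne x$, multiplying $U$ on the left by the reflector along $Ux-x$ enlarges its fixed space. So $U$, and likewise $V$, is a product of at most 20 reflectors. Taking $x$ to be the first coordinate vector that is not yet fixed gives reflectors with the nested supports used in [17]. □

## A.7 Proof of Corollary 1

Call two words equivalent if each nonempty continuation gives them the same label. This equivalence is preserved by appending a letter. Two words whose states are within $\gamma/\max\{\Lambda,1\}$ are equivalent. Since the reachable states are bounded, there are finitely many classes. A finite automaton that stores the class and the latest label therefore computes the labeling, and Theorem 4 applies. □
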